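# Identifying a distribution from a single generalized multiquadric quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile regression with the generalized multiquadric (GMQ) loss involves a shape parameter $c$, whose effect on the fit is usually treated as bias. We ask how much of the response distribution can be recovered from this effect at one fixed level $\tau$. Among laws with tails $O(e^{-\epsilon|y|^\gamma})$, the GMQ $\tau$-quantile, as a function of $c$, determines the law if and only if $2\tau-1$ is not a critical point of any nonconstant Legendre polynomial and $\gamma\ge\pi/(\pi+2\arcsin|2\tau-1|)$. The first condition holds at every rational level except the median. The second allows tails so heavy that the moments do not determine the law. For nonnegative responses, it can be replaced by finiteness of all moments. Under the same conditions, the GMQ slopes of a linear quantile model are independent of $c$ exactly when the model is a location shift.

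## 1. Introduction

Regression quantiles go back to Koenker and Bassett [1]. For a covariate $X\in\mathbb R^p$ and a response $Y\in\mathbb R$, the linear quantile model is
$$Q_{Y|X}(u)=X^\top\beta^*(u),\qquad u\in(0,1).\tag{1.1}$$
The coefficient at level $\tau$ minimizes the expected check loss $\rho_\tau(r)=r(\tau-\mathbb I(r<0))$. A single level says little about the distribution, so one ordinarily fits many.

The check loss is often smoothed. Horowitz [2] smoothed the indicator in the objective, and Kaplan and Sun [3] smoothed the estimating equations. Fernandes et al. [4] and He et al. [5] convolved the loss with a kernel. Gao, Zheng and Zhu [6] proposed the GMQ loss and its population coefficient,
$$\rho_{\tau,c}(r)=\frac{(2\tau-1)r+\sqrt{c^2+r^2}}2,\qquad \beta_c(\tau)=\operatorname*{argmin}_{\beta\in\mathbb R^p}\mathbb E\,\rho_{\tau,c}(Y-X^\top\beta).\tag{1.2}$$

These works describe the two ends of the smoothing path. For small bandwidths they bound or expand the bias, whose leading term affects only the intercept when the errors are independent of the covariates [4, 5]. For large bandwidths the slopes approach least squares [3]. This paper asks the inverse question: *does the path at one level determine the whole distribution?*

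Characterizations by generalized quantiles, such as that of Koltchinskii [7], use all levels. The closest result we know comes from wavelet theory. Allen and Kon [8] showed that an exponentially decaying function on the line is determined, up to a factor, by the zero sets of its Ricker wavelet transform, and that this fails under algebraic decay. They recover the moments from an expansion at large scales, and our Lemma 2.3 uses the same idea. On the whole line, however, moments identify the laws with tails $O(e^{-\epsilon|y|^\gamma})$ only when $\gamma\ge1$.

Let $P_k$ be the Legendre polynomials. Our answer involves a set of exceptional levels and a critical exponent,
$$\mathcal E=\{\tau\in(0,1):P_k'(2\tau-1)=0\text{ for some }k\ge2\},\qquad \gamma^*(\tau)=\frac{\pi}{\pi+2\arcsin|2\tau-1|}.\tag{1.3}$$
The points of $\mathcal E$ are the interior Gauss–Lobatto nodes of $[0,1]$.

The answer has three main features. First, it is exact: identification holds if and only if $\tau\notin\mathcal E$ and $\gamma\ge\gamma^*(\tau)$, with the critical case included. Second, it goes beyond moments. As $\tau$ moves from the median to an extreme, $\gamma^*$ decreases from $1$ to $1/2$, which are the critical exponents of the Hamburger and Stieltjes moment problems. Third, it characterizes the linear quantile models whose slopes are unaffected by smoothing.

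The proofs use the fact that a GMQ path is a streamline of an axisymmetric potential flow. Two laws share a path exactly when the stream function of their difference vanishes on it. We split the problem into a uniqueness statement for such functions (Lemma 2.4) and two constructions (Lemmas 2.5 and 2.6).

Section 2 states the results, Section 3 gives examples, and Section 4 concludes. The longer proofs are in the appendix.

## 2. Main results

### 2.1. The GMQ path and its properties

Fix $\tau\in(0,1)$ and put $\theta=\arccos(2\tau-1)$, so that $\gamma^*=\pi/(2\max\{\theta,\pi-\theta\})$. Let
$$G(t)=\frac12+\frac{t}{2\sqrt{1+t^2}},\qquad K(t)=G'(t)=\frac1{2(1+t^2)^{3/2}}.$$
Then $G(\cot\theta)=\tau$ and $\rho_{\tau,c}'(r)=\tau-G(-r/c)$. This expresses the known fact that the GMQ loss is the check loss convolved with a scaled $t_2$ density; see, for example, [9, Appendix C.5].

For a finite signed measure $\sigma$ on $\mathbb R$, write $F_\sigma(y)=\sigma((-\infty,y])$ and $m_k(\sigma)=\int y^k\,d\sigma$. For $c>0$ define
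$$U_\sigma(x,c)=\int G\Big(\frac{x-y}c\Big)\,d\sigma(y)=\int F_\sigma(x-ct)K(t)\,dt.\tag{2.1}$$
In the coordinates $x+ic=e^{s+i\phi}$, $0<\phi<\pi$, this becomes
$$U_\sigma=\frac{\sin^2\phi}{2}\int\frac{F_\sigma(e^sy)}{(1-2y\cos\phi+y^2)^{3/2}}\,dy.\tag{2.2}$$

The GMQ $\tau$-quantile $q_\mu(c)$ of a law $\mu$ minimizes $x\mapsto\int\{\rho_{\tau,c}(y-x)-\rho_{\tau,c}(y)\}\,d\mu(y)$. It is the unique solution of
$$U_\mu(q_\mu(c),c)=\tau.$$
We call $q_\mu$ the *path* of $\mu$ and write $\Gamma_\mu=\{(q_\mu(c),c):c>0\}$. By linearity,
$$q_\nu=q_\mu\quad\Longleftrightarrow\quad U_{\nu-\mu}=0\ \text{ on }\Gamma_\mu.\tag{2.3}$$

Let $\mathcal M$ be the class of laws with all moments finite, and let $\mathcal M_+$ consist of those supported in $[0,\infty)$. For $\gamma>0$, let $\mathcal W_\gamma$ be the class of laws with $\int e^{\epsilon|y|^\gamma}d\mu<\infty$ for some $\epsilon>0$. Finally, let
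$$L=\partial_x^2+\partial_c^2-c^{-1}\partial_c.$$
The equation $LU=0$ is that of the Stokes stream function [10].

**Lemma 2.1.**

1. *The function $U_\sigma$ is real analytic and satisfies $LU_\sigma=0$. If it is constant on a nonempty open set, then $\sigma=0$. Every path is real analytic on $(0,\infty)$.*
2. *Let $V$ be continuous on $\{c\ge0\}$, tend to zero at infinity, and be a $C^2$ solution of $LV=0$ on $\{c>0\}$. If $V(\cdot,0)=F_\sigma$, then $V=U_\sigma$.*
3. *If $\mu\in\mathcal M$, then $t(h)=hq_\mu(1/h)$ extends smoothly to $h=0$, with $t(0)=\cot\theta$ and $t'(0)=m_1(\mu)$.*

The proof is in the appendix. By part 1, knowing a path on any open interval of shape parameters is the same as knowing all of it.

Legendre polynomials enter through the identity $(1-2xz+z^2)^{-3/2}=\sum_{k\ge1}P_k'(x)z^{k-1}$. Applied to $K(\cot\phi-y)$, with $x=\cos\phi$ and $z=y\sin\phi$, it gives
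$$G^{(k)}(\cot\phi)=\tfrac12(-1)^{k-1}(k-1)!\,\sin^{k+2}\!\phi\;P_k'(\cos\phi),\qquad k\ge1.\tag{2.4}$$
Thus $\tau\notin\mathcal E$ means that no derivative of $G$ vanishes at $\cot\theta$. Since $|P_k'|\le k(k+1)/2$ on $[-1,1]$, we also have $\|G^{(k)}\|_\infty\le(k+1)!/4$ for $k\ge1$.

**Lemma 2.2.** *The set $\mathcal E$ is countable and dense in $(0,1)$. Its only rational element is $1/2$.*

*Proof.* The zeros of the Legendre polynomials are dense in $[-1,1]$, and those of $P_k'$ interlace those of $P_k$. This proves the first assertion. The explicit formula for Jacobi polynomials [11, (4.3.2), (4.21.7)] gives
$$P_k'(2\tau-1)=\frac{k(k+1)}2\,\tau^{k-1}\sum_{j=0}^{k-1}\frac1k\binom kj\binom k{j+1}\Big(\frac{\tau-1}{\tau}\Big)^j.$$
The coefficients in the sum are the Narayana numbers; see [12] for this connection. They are integers, and the first and last equal $1$. A negative rational root must therefore be $-1$, which corresponds to $\tau=1/2$. Finally, $P_2'(0)=0$. ∎

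### 2.2. Identification from a single level

We first recover the moments.

**Lemma 2.3.** *Let $\tau\notin\mathcal E$ and $\mu\in\mathcal M$. If all moments of $|\sigma|$ are finite and $U_\sigma=0$ on $\Gamma_\mu$, then $m_k(\sigma)=0$ for every $k\ge0$.*

*Proof.* Suppose $m_j(\sigma)=0$ for $j<k$. Taylor's formula in (2.1) gives
$$0=c^kU_\sigma(q_\mu(c),c)=\frac{(-1)^km_k(\sigma)}{k!}\,G^{(k)}\Big(\frac{q_\mu(c)}c\Big)+O(1/c).$$
As $c\to\infty$, we have $G^{(k)}(q_\mu(c)/c)\to G^{(k)}(\cot\theta)\ne0$. Hence $m_k(\sigma)=0$. ∎

Under either hypothesis of the next lemma, there are nonzero measures whose moments all vanish. The lemma shows that their stream functions cannot vanish on a path.

**Lemma 2.4.** *In the setting of Lemma 2.3, suppose that one of the following holds:*

- *(a) $\int \exp(\epsilon|y|^{\gamma^*})\,d|\sigma|<\infty$ for some $\epsilon>0$;*
- *(b) $\sigma$ is supported in a half-line $[y_0,\infty)$.*

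*Then $\sigma=0$.*

Neither the condition on the level nor the exponent in (a) can be relaxed.

**Lemma 2.5.** *Let $k\ge2$ and $P_k'(2\tau-1)=0$. The laws on $[-1,1]$ with densities $\frac12(1+\lambda P_k)$, $|\lambda|\le1$, all have the path*
$$q(c)=(2\tau-1)\sqrt{1+\frac{c^2}{4\tau(1-\tau)}}.$$

**Lemma 2.6.** *For every $\tau\in(0,1)$ and $0<\gamma<\gamma^*(\tau)$, there are two distinct laws in $\mathcal W_\gamma$ with the same path.*

These three lemmas are proved in the appendix. Together they give the main theorem.

**Theorem 2.1.** *Let $\tau\in(0,1)$ and $\gamma>0$, and let $I\subset(0,\infty)$ be a nonempty open interval.*

1. *The map $\mu\mapsto q_\mu|_I$ is injective on $\mathcal W_\gamma$ if and only if $\tau\notin\mathcal E$ and $\gamma\ge\gamma^*(\tau)$.*
2. *It is injective on $\mathcal M_+$ if and only if $\tau\notin\mathcal E$. The same holds on the class of compactly supported laws.*

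*For rational $\tau$, the condition $\tau\notin\mathcal E$ is equivalent to $\tau\ne1/2$.*

*Proof.* By analyticity we may take $I=(0,\infty)$. Sufficiency follows from (2.3) and Lemma 2.4, since $\mathcal W_\gamma\subset\mathcal W_{\gamma^*}$ for $\gamma\ge\gamma^*$. Necessity follows from Lemmas 2.5 and 2.6; for $\mathcal M_+$, translate the laws of Lemma 2.5 by $1$. The last assertion is Lemma 2.2. ∎

**Remark 2.1.** A law lies in $\mathcal W_\gamma$ exactly when $m_{2k}^{1/(2k)}=O(k^{1/\gamma})$. By Lemma 2.3, for $\tau\notin\mathcal E$ a law in $\mathcal W_{\gamma^*}$ is therefore identified within all of $\mathcal M$.

### 2.3. Consequences for linear quantile regression

We use the following assumptions.

**Assumption 1.** The covariate is $X=(1,Z^\top)^\top$ with $Z$ bounded, and $\mathbb E[XX^\top]$ is nonsingular.

**Assumption 2.** Model (1.1) holds at every level $u\in(0,1)$.

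Under Assumption 1 and $\mathbb E|Y|<\infty$, the risk in (1.2) is strictly convex and coercive. Thus $\beta_c(\tau)$ is the unique solution of
$$\mathbb E\Big[X\Big\{G\Big(\frac{X^\top\beta-Y}{c}\Big)-\tau\Big\}\Big]=0.\tag{2.5}$$

Independent errors leave the slopes unaffected by smoothing. The next theorem gives the converse, using only one level.

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, let $\tau\notin\mathcal E$, and let the law of $Y$ lie in $\mathcal W_{\gamma^*}\cup\mathcal M_+$. For $b\in\mathbb R^{p-1}$, the following are equivalent:*

- *(a) the slope vector of $\beta_c(\tau)$ equals $b$ for all $c$ in some nonempty open interval;*
- *(b) $Y-Z^\top b$ is independent of $Z$.*

*The implication from (a) to (b) fails at every $\tau\in\mathcal E$. It also fails if $\gamma^*$ is replaced by any smaller exponent.*

In a location-scale model, the coefficient path at one level recovers the coefficients at all levels.

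**Theorem 2.3.** *Let Assumption 1 hold and let $\tau\notin\mathcal E$. Suppose $Y=X^\top b+(X^\top d)e$, where $X^\top d>0$ almost surely. Let $e$ be independent of $X$, with mean $0$, variance $1$ and law in $\mathcal W_1$. Within this model, the law of $X$ and the path $(\beta_c(\tau))_{c>0}$ determine $b$, $d$ and the law of $e$. They therefore determine $\beta^*(u)$ for every $u$.*

Both theorems are proved in the appendix.

## 3. Examples

### 3.1. An exceptional level

Take $\tau=(1+1/\sqrt5)/2\approx0.7236$, for which $P_3'(2\tau-1)=0$. Let a control group be uniform on $[-1,1]$, and let a treated group have density $\frac12+\frac14(5y^3-3y)$ there. Both groups have the path $\sqrt{1/5+c^2/4}$, so the GMQ treatment effect is zero for every $c$. At $\tau=0.72$, no two distinct bounded laws behave in this way.

### 3.2. Laws with equal moments

Some values of the critical exponent are as follows.

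| $\tau$ or $1-\tau$ | 0.6 | 0.75 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $\gamma^*$ | 0.886 | 3/4 | 0.629 | 0.584 | 0.534 |

The classical densities proportional to $e^{-|y|^{2/3}}\{1+\lambda\cos(\sqrt3\,|y|^{2/3})\}$, $|\lambda|\le1$, share all their moments. Their paths therefore have the same asymptotic expansion as $c\to\infty$. Nevertheless, since $2/3>\gamma^*(0.9)$, each is identified within $\mathcal M$ by its path at level $0.9$. Similarly, the lognormal law is identified within $\mathcal M_+$ at every rational level other than $1/2$.

### 3.3. A law without a mean

Some moment condition on the competing law is necessary. Let $T_1,T_2$ be independent with distribution function $G$, put $D_j=T_j-\cot\theta$, and let $\nu$ be the law of $1/D_1$. Then
$$U_\nu(c\cot\theta,c)=\mathbb P(1/D_1+cD_2\le0).$$
The event that both $D_j$ are negative contributes $\tau^2$. By exchangeability, the two events with opposite signs together contribute $\tau(1-\tau)$. Hence $q_\nu(c)=c\cot\theta$, which is also the path of the point mass at zero.

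## 4. Conclusion

The dependence of one GMQ quantile on the shape parameter encodes the whole distribution, except at the Gauss–Lobatto levels and below an explicit tail exponent. Both exceptions are sharp. In a linear quantile model satisfying these conditions, every departure from a location shift appears in the slope path at a single level.

These results concern identification from exact paths, and we claim no stability or estimation rate. We also do not know whether Theorem 2.3 extends to the general model (1.1).

## References

1. R. Koenker, G. Bassett. Regression quantiles. *Econometrica* 46 (1978), 33–50.
2. J. L. Horowitz. Bootstrap methods for median regression models. *Econometrica* 66 (1998), 1327–1351.
3. D. M. Kaplan, Y. Sun. Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory* 33 (2017), 105–157.
4. M. Fernandes, E. Guerre, E. Horta. Smoothing quantile regressions. *J. Bus. Econom. Statist.* 39 (2021), 338–357.
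5. X. He, X. Pan, K. M. Tan, W.-X. Zhou. Smoothed quantile regression with large-scale inference. *J. Econometrics* 232 (2023), 367–388.
6. W. Gao, D. Zheng, H. Zhu. Quantile regression with generalized multiquadric loss function. arXiv:2512.12340.
7. V. I. Koltchinskii. M-estimation, convexity and quantiles. *Ann. Statist.* 25 (1997), 435–477.
8. B. Allen, M. Kon. The Marr conjecture and uniqueness of wavelet transforms. arXiv:1401.0542.
9. *Complex phase retrieval via conditional quantiles: Finite-sample recovery without noise moments.* arXiv:2612.32056.
10. A. Weinstein. On axially symmetric flows. *Quart. Appl. Math.* 5 (1948), 429–444.
11. G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
12. V. P. Kostov, A. Martínez-Finkelshtein, B. Z. Shapiro. Narayana numbers and Schur–Szegő composition. *J. Approx. Theory* 161 (2009), 464–476.
13. I. N. Vekua. *Generalized Analytic Functions*. Pergamon, 1962.
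14. Ch. Pommerenke. *Boundary Behaviour of Conformal Maps*. Springer, 1992.
15. S. Agmon, L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20 (1967), 207–229.
16. V. Adolfsson, L. Escauriaza, C. Kenig. Convex domains and unique continuation at the boundary. *Rev. Mat. Iberoamericana* 11 (1995), 513–525.
17. P. Henrici. A survey of I. N. Vekua's theory of elliptic partial differential equations with analytic coefficients. *Z. Angew. Math. Phys.* 8 (1957), 169–203.
18. *NIST Digital Library of Mathematical Functions*, Chapter 14.

## Appendix A. Proofs of the remaining lemmas and theorems

The positive constants $C$ and $\delta$ may change from line to line.

### Proof of Lemma 2.1

1. Near a point with $c>0$, the function $G((x-y)/c)$ extends holomorphically in $(x,c)$, with a neighbourhood and a bound independent of $y$. Hence $U_\sigma$ is real analytic. The identity $(1+t^2)K'+3tK=0$ gives $LU_\sigma=0$. By (2.1), $U_\sigma(x,c)\to F_\sigma(x)$ as $c\downarrow0$ at continuity points of $F_\sigma$. If $U_\sigma$ is constant on an open set, it is constant everywhere, so $F_\sigma$ is constant and $\sigma=0$. Since $\partial_xU_\mu>0$, the implicit function theorem shows that $q_\mu$ is analytic.

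2. The function $F_\sigma$ is continuous and vanishes at $\pm\infty$. By (2.1), $U_\sigma$ extends continuously to $c=0$ with boundary values $F_\sigma$. It tends to zero at infinity, because $\int_{|x-ct|\le R}K(t)\,dt\to0$ as $|x|+c\to\infty$ for each $R$. A nonzero extremum of $V-U_\sigma$ would thus be attained in $\{c>0\}$, contrary to the strong maximum principle.

3. Apply the implicit function theorem at $(\cot\theta,0)$ to the smooth equation $\int G(t-hy)\,d\mu(y)=\tau$. ∎

### Proof of Lemma 2.4 under (a)

We map the wider side of $\Gamma_\mu$ to a quadrant, reflect, and apply the similarity principle of Carleman, Bers and Vekua [13].

By Lemma 2.3, all moments of $\sigma$ vanish, including its total mass. The reflection $y\mapsto-y$ exchanges $\tau$ and $1-\tau$ and preserves the hypotheses. As $1/2\in\mathcal E$, we may assume $\theta>\pi/2$. Put $\gamma=\gamma^*=\pi/(2\theta)\in(1/2,1)$, $\alpha=1/\gamma$ and $U=U_\sigma$.

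*Step 1: decay.* Hypothesis (a) gives $\int|y|^kd|\sigma|\le(Ck^{1/\gamma})^k$. By Taylor's formula and the bound following (2.4), for all $x$ and all $k\ge1$,
$$|U(x,c)|\le\frac{k+1}{4c^k}\int|y|^kd|\sigma|\le\Big(\frac{C_0k^{1/\gamma}}c\Big)^k.$$
For large $c$, choose $k=\lfloor(c/(eC_0))^\gamma\rfloor$. Since $U$ is bounded, this gives $|U|\le Ce^{-\delta c^\gamma}$ for all $c$. Interior gradient estimates on discs of radius $1/2$ then give
$$|\nabla U(x,c)|\le Ce^{-\delta c^\gamma},\qquad c\ge1.\tag{A.1}$$

*Step 2: straightening the path.* Let $\Omega=\{x+ic:c>1,\ x>q_\mu(c)\}$. Under $z\mapsto1/z$, its two sides become the arcs $h\mapsto h/(t(h)+i)$ and $h\mapsto h/(1+ih)$ near $h=0$. By Lemma 2.1, these arcs are smooth up to $0$, where they meet at angle $\theta$.

We use the following result [14, Theorem 3.9]. Suppose $f$ maps the disc conformally onto a bounded Jordan domain with a Dini-smooth corner of opening $\pi a$, $0<a\le2$, at $f(z_0)$. Then $(f(z)-f(z_0))/(z-z_0)^a$ and $f'(z)/(z-z_0)^{a-1}$ have finite nonzero limits at $z_0$.

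Let $\Phi$ map the first quadrant conformally onto $\Omega$, with $\Phi(0)=q_\mu(1)+i$ and $\Phi(\infty)=\infty$. The positive real axis goes to the horizontal side. The positive imaginary axis goes into $\Gamma_\mu$, and $\Phi$ extends analytically across it because $\Gamma_\mu$ is analytic. The quoted result gives, for some $\kappa>0$,
$$\Phi(\zeta)\sim\kappa\zeta^\alpha,\qquad\Phi'(\zeta)\sim\alpha\kappa\zeta^{\alpha-1}\qquad(\zeta\to\infty).$$
It follows that, for large $|\zeta|$,
$$|\Phi'(\zeta)|\le C|\zeta|^{\alpha-1},\qquad\operatorname{Im}\Phi(\zeta)\ge\delta|\zeta|^{\alpha-1}\operatorname{Im}\zeta.\tag{A.2}$$
For $\arg\zeta\ge\pi/4$, the second bound holds because $\arg\zeta^\alpha\in[\theta/2,\theta]$. For $\arg\zeta\le\pi/4$, it follows from
$$\operatorname{Im}\Phi(\zeta)=1+\int_0^{\operatorname{Im}\zeta}\operatorname{Re}\Phi'(\operatorname{Re}\zeta+iy)\,dy,$$
where the integrand is at least $\delta|\zeta|^{\alpha-1}$.

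*Step 3: reflection.* Put $W=\partial_\zeta(U\circ\Phi)$. Since $\Delta U=c^{-1}\partial_cU$, we have
$$|\bar\partial W|\le\frac{|\Phi'|}{2\operatorname{Im}\Phi}\,|W|.$$
The function $U\circ\Phi$ vanishes on the imaginary axis, so $W$ is real there. The rule $W(-\bar\zeta)=\overline{W(\zeta)}$ therefore extends $W$ to a locally Lipschitz function on the upper half-plane.

Fix a large $R\ge1$ and let $\Pi=\{\operatorname{Im}\zeta>R\}$. By (A.1) and (A.2), on $\Pi$ we have
$$|\bar\partial W|\le\frac{C|W|}{\operatorname{Im}\zeta}\ \text{ a.e.},\qquad|W(\zeta)|\le C\exp\{-\delta|\zeta|^{1-\gamma}(\operatorname{Im}\zeta)^\gamma\}.\tag{A.3}$$
In the second bound, the factor $|\Phi'|$ has been absorbed by decreasing $\delta$.

*Step 4: a holomorphic function.* Let $A=\bar\partial W/W$ where $W\ne0$, and $A=0$ elsewhere. Define the area integral
$$g(\zeta)=\frac1\pi\iint_\Pi A(\eta)\Big(\frac1{\zeta-\eta}+\frac1\eta\Big)\,d^2\eta.$$
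With $m=\min\{|\eta|,|\zeta-\eta|\}$, the kernel is bounded in modulus by both $2/m$ and $|\zeta|/m^2$. It is therefore at most $(2|\zeta|)^{1/2}m^{-3/2}$. Integrating first over $\operatorname{Re}\eta$ gives
$$|g(\zeta)|\le C|\zeta|^{1/2}\int_1^\infty\frac{y^{-1/2}+|y-\operatorname{Im}\zeta|^{-1/2}}{y}\,dy\le C_1|\zeta|^{1/2}.$$
Since $A$ is bounded, $g$ is continuous and locally in $W^{1,2}$, with $\bar\partial g=A$ on $\Pi$. By Weyl's lemma,
$$f(\zeta)=W(\zeta)\exp\{-g(\zeta)-2C_1(-i\zeta)^{1/2}\}$$
is holomorphic on $\Pi$. It is continuous on $\overline\Pi$, and $|f|\le|W|$ because $\operatorname{Re}(-i\zeta)^{1/2}\ge(|\zeta|/2)^{1/2}$.

*Step 5: Phragmén–Lindelöf.* Fix the constants $C,\delta$ of the second bound in (A.3). Let $N>\delta$ and put $\epsilon_N=(\delta/N)^{1/(1-\gamma)}$. Where $\operatorname{Im}\zeta\le\epsilon_N|\zeta|$, that bound gives $|f(\zeta)e^{-iN\zeta}|\le C$.

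The rest of $\Pi$ lies in a sector of opening less than $\pi$. On that region, $fe^{-iN\zeta}$ has exponential type, and its boundary values are at most $Ce^{NR}$ in modulus. The Phragmén–Lindelöf principle yields
$$|f(\zeta)|\le Ce^{-N(\operatorname{Im}\zeta-R)},\qquad\zeta\in\Pi.$$
Letting $N\to\infty$ gives $f=0$. Hence $\nabla U$ vanishes on an open set, and $\sigma=0$ by Lemma 2.1. ∎

### Proof of Lemma 2.4 under (b)

We use logarithmic convexity [15]. As in boundary unique continuation [16], the geometry of the domain gives the boundary term a sign.

Translate both measures so that $m_1(\mu)<0$. By Lemma 2.1, $t(1/c)$ increases to $\cot\theta$ for large $c$, and the radius $c\sqrt{1+t(1/c)^2}$ has positive derivative. In the coordinates of (2.2), the far part of $\Gamma_\mu$ is therefore a smooth graph $\phi=\vartheta(s)$ with $\vartheta'\le0$ and $\vartheta\ge\theta$.

Put $v=e^{-s/2}U_\sigma$. The equation $LU_\sigma=0$ becomes
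$$v_{ss}=\frac v4-\sin\phi\,\Big(\frac{v_\phi}{\sin\phi}\Big)_\phi,\qquad v(s,\vartheta(s))=0.\tag{A.4}$$

By Lemma 2.3, $F_\sigma$ decays faster than every power and $\int y^jF_\sigma(y)\,dy=0$ for all $j\ge0$. For large $s$, the integrand in (2.2) is supported in $y\ge-1/2$. Let $k=(1-2y\cos\phi+y^2)^{-3/2}$. On $[-1/2,\infty)\times[\theta,\pi]$, each $y$-derivative of $k$, $k_\phi$ and $(yk)_y$ is bounded. Differentiating the integral in $s$ replaces $k$ by $-(yk)_y$. Taylor's formula at $y=0$ thus gives $v=w\sin^2\phi$, where $w$ is smooth up to $\phi=\pi$ and
$$|w|+|w_s|+|w_\phi|=O(e^{-Ns})\quad\text{for every }N,\tag{A.5}$$
uniformly in $\phi\in[\theta,\pi]$.

For large $s$, define
$$H(s)=\int_{\vartheta(s)}^\pi\frac{v^2}{\sin\phi}\,d\phi,\qquad D(s)=\int_{\vartheta(s)}^\pi\frac{v_\phi^2+v^2/4-v_s^2}{\sin\phi}\,d\phi.$$
The factor $\sin^2\phi$ in $v$ makes these integrals converge and removes the boundary terms at $\pi$ below. On the graph, $v_s=-\vartheta'v_\phi$. Hence (A.4) gives
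$$D'=\frac{-\vartheta'(v_\phi^2-v_s^2)-2v_sv_\phi}{\sin\phi}\bigg|_{\phi=\vartheta}=\frac{\vartheta'(1+\vartheta'^2)\,v_\phi^2}{\sin\phi}\bigg|_{\phi=\vartheta}\le0.$$
By (A.5), $D\to0$ as $s\to\infty$, so $D\ge0$. A further integration by parts gives
$$H'=2\int_\vartheta^\pi\frac{vv_s}{\sin\phi}\,d\phi,\qquad H''=4\int_\vartheta^\pi\frac{v_s^2}{\sin\phi}\,d\phi+2D.$$
By the Cauchy–Schwarz inequality, $HH''\ge(H')^2$. Thus $\log H$ is convex wherever $H>0$.

If $H(s_1)>0$, then $\log H$ stays above its tangent line at $s_1$. So $H$ remains positive and decays at most exponentially, contradicting (A.5). Therefore $H=0$ for all large $s$. The function $U_\sigma$ vanishes on an open set, and $\sigma=0$. ∎

### Proof of Lemma 2.5

Use prolate spheroidal coordinates $x=\xi\eta$, $c=\sqrt{(\xi^2-1)(1-\eta^2)}$, with $\xi\ge1$ and $|\eta|\le1$. The distances from $(x,c)$ to $(\mp1,0)$ are $\xi\pm\eta$, and
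$$L=\frac{(\xi^2-1)\partial_\xi^2+(1-\eta^2)\partial_\eta^2}{\xi^2-\eta^2}.$$
For the uniform law $\mu$ on $[-1,1]$, direct integration gives
$$U_\mu=\frac12+\frac{(\xi+\eta)-(\xi-\eta)}4=\frac{1+\eta}2.$$
Thus $\Gamma_\mu$ is the curve $\eta=2\tau-1$, which is the stated path.

Let $d\sigma=P_k(y)\,dy$ on $[-1,1]$. By Legendre's equation, on that interval
$$F_\sigma(\eta)=-\frac{(1-\eta^2)P_k'(\eta)}{k(k+1)},\qquad(1-\eta^2)F_\sigma''=-k(k+1)F_\sigma.$$
Let $Q_k$ be the Legendre function of the second kind, and put $A(\xi)=-(\xi^2-1)Q_k'(\xi)$. Then $(\xi^2-1)A''=k(k+1)A$, with $A(1+)=1$ and $A(\infty)=0$. Lemma 2.1(2) gives $U_\sigma=A(\xi)F_\sigma(\eta)$, which vanishes on $\Gamma_\mu$.

Since $|P_k|\le1$ and $\int_{-1}^1P_k=0$, each $\mu+\lambda\sigma/2$ with $|\lambda|\le1$ is a law. Now apply (2.3). ∎

### Proof of Lemma 2.6

We construct a law whose path continues analytically to a wide complex region. We then solve a Cauchy problem on that path by Riemann's method in the complex domain [17].

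Put $\Theta=\max\{\theta,\pi-\theta\}$. Choose $\gamma'\in(\gamma,\gamma^*)$ and $d>0$ with $\Theta+3d<\min\{\pi,\pi/(2\gamma')\}$. Let $S_j=\{w\in\mathbb C:|\operatorname{Im}w|<\Theta+jd\}$. The parameter $\varepsilon>0$ below is taken sufficiently small, and all $O(\varepsilon)$ bounds are uniform.

*Step 1: the first law.* Let
$$\mu=(1-\varepsilon)\delta_0+\frac{\varepsilon\gamma}2|y|^{\gamma-1}e^{-|y|^\gamma}dy,$$
where $\delta_0$ is the point mass at zero. Then $\mu\in\mathcal W_\gamma$. By (2.2),
$$U_\mu=\frac{1+\cos\phi}2-\frac{\varepsilon\sin^2\phi}4\int\frac{\operatorname{sgn}(y)\exp(-e^{\gamma s}|y|^\gamma)}{(1-2y\cos\phi+y^2)^{3/2}}\,dy.$$
Since $\operatorname{Re}e^{\gamma s}>0$ on $S_3$, the integral is bounded and holomorphic for $s\in S_3$ and $\phi$ in a small complex disc about $\theta$. By Rouché's theorem, $U_\mu=\tau$ has a unique root $\phi=\vartheta(s)$ in a fixed smaller disc.

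This root is holomorphic on $S_3$, real on $\mathbb R$, and equal to $\theta+O(\varepsilon)$. By Cauchy's estimates, $\vartheta'$ and $\vartheta''$ are $O(\varepsilon)$ on $S_2$. For real $s$, the height $e^s\sin\vartheta(s)$ takes every positive value, so the graph $\phi=\vartheta(s)$ is all of $\Gamma_\mu$.

*Step 2: the endpoints of integration.* Write $\omega=s+i\phi$ with $s,\phi$ real, and let $\Lambda_\pm(w)=w\pm i\vartheta(w)$. For $-d/2<\phi<\pi+d/2$, the map $w\mapsto\omega-i\vartheta(w)$ is a contraction of $\overline{S_1}$ into $S_1$. Its fixed point $a=a(\omega)$ is holomorphic and satisfies
$$\Lambda_+(a)=\omega,\qquad\Lambda_-(\bar a)=\bar\omega,\qquad a=\omega-i\theta+O(\varepsilon),\qquad a'=1+O(\varepsilon).$$
Put $b=\operatorname{Im}a$. Then $b=0$ exactly on $\Gamma_\mu$, and $|b|$ is bounded away from zero for $\phi\in\{0,\pi\}$.

*Step 3: the kernel.* For $0<\phi<\pi$ and $w\in S_2$, let
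$$J=\frac{\cosh(s-w)-\cos\phi\cos\vartheta(w)}{\sin\phi\,\sin\vartheta(w)}=1+\frac{2\sinh\frac{\omega-\Lambda_+(w)}2\,\sinh\frac{\bar\omega-\Lambda_-(w)}2}{\sin\phi\,\sin\vartheta(w)}.\tag{A.6}$$
Differentiating the first expression with $w$ fixed gives
$$\sin^2\phi\,(J_s^2+J_\phi^2)=J^2-1,\qquad\sin^2\phi\,(J_{ss}+J_{\phi\phi})=2J.\tag{A.7}$$

Parametrize the segment from $\bar a$ to $a$ by $w_\lambda=\operatorname{Re}a+i\lambda b$, $|\lambda|\le1$. Then
$$\omega-\Lambda_+(w_\lambda)=i(1-\lambda)bM_+,\qquad\bar\omega-\Lambda_-(w_\lambda)=-i(1+\lambda)bM_-.$$
Here $M_+$ is the average of $\Lambda_+'$ over $[w_\lambda,a]$, and $M_-$ is the average of $\Lambda_-'$ over $[w_\lambda,\bar a]$. Both equal $1+O(\varepsilon)$. With $\operatorname{sinc}z=(\sin z)/z$, at $w=w_\lambda$ we obtain
$$J=1+\frac{(1-\lambda^2)b^2E}{\sin\phi},\qquad E=\frac{M_+M_-}{2\sin\vartheta(w_\lambda)}\operatorname{sinc}\frac{(1-\lambda)bM_+}2\,\operatorname{sinc}\frac{(1+\lambda)bM_-}2.\tag{A.8}$$
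The real numbers $(1\pm\lambda)b/2$ have modulus at most $\Theta+d<\pi$, and sinc has a positive lower bound on that range. Hence, uniformly in $s\in\mathbb R$, $\phi\in[0,\pi]$ and $|\lambda|\le1$,
$$\operatorname{Re}E\ge\delta,\qquad|E|+|\partial_sE|\le C.\tag{A.9}$$
The derivative bound uses the bounds on $a'$, $\vartheta'$ and $\vartheta''$. In particular, $\operatorname{Re}J\ge1$ on the segment.

Let $P=P_{1/2}$ be the Legendre function of degree $1/2$. We use the following standard facts [18]. It is holomorphic on $\mathbb C\setminus(-\infty,-1]$ and real on $(-1,\infty)$. It satisfies $P(1)=1$ and $(z^2-1)P''+2zP'=\frac34P$. The ratio $P(z)/\sqrt z$ is bounded on $\operatorname{Re}z\ge1$ and tends to $2\sqrt2/\pi$ at infinity there. By (A.7),
$$(\partial_s^2+\partial_\phi^2)P(J)=\frac{3}{4\sin^2\phi}\,P(J).\tag{A.10}$$

*Step 4: a solution vanishing on the path.* Let $g(w)=\exp(-\cosh\gamma'w)$. The choice of $d$ gives
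$$|g(w)|+|g'(w)|\le C\exp(-\delta e^{\gamma'|\operatorname{Re}w|}),\qquad w\in S_2.\tag{A.11}$$
Define
$$v=\frac1i\int_{\bar a}^aP(J)g(w)\,dw=b\int_{-1}^1P(J)g(w_\lambda)\,d\lambda,\qquad V=\sqrt c\;v.$$
The last integrand takes conjugate values at $\pm\lambda$, so $v$ is real. It vanishes on $\Gamma_\mu$. It is not identically zero, because $v/b\to2g(s)>0$ on approaching a point of $\Gamma_\mu$.

To check the differential equation, note that $J=1$ at $w=a$. Thus
$$i\,\partial_\omega v=a'g(a)+\int_{\bar a}^a\partial_\omega P(J)\,g(w)\,dw.$$
The first term is holomorphic in $\omega$. By (A.6), $\partial_\omega J$ contains the factor $\sinh\frac{\bar\omega-\Lambda_-(w)}2$, which vanishes at $w=\bar a$. Applying $\partial_{\bar\omega}$ therefore produces no endpoint term, and $v$ satisfies the same equation (A.10) as $P(J)$. In Cartesian coordinates this reads $\Delta v=3v/(4c^2)$, which is equivalent to $LV=0$.

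*Step 5: the second law.* By (A.8) and (A.9), the function
$$\sqrt{\sin\phi}\,P(J)=\sqrt{\sin\phi+(1-\lambda^2)b^2E}\;\frac{P(J)}{\sqrt J}$$
is uniformly bounded. Together with (A.11), this gives $|V|\le C\exp(-\delta e^{\gamma'|s|})$. So $V$ tends to zero at the origin and at infinity.

By dominated convergence, $V$ extends continuously to $c=0$. Its boundary function $F$ satisfies $F(0)=0$ and
$$F(\pm e^s)=\frac{2\sqrt2}\pi\,e^{s/2}\,b|b|\int_{-1}^1\sqrt{(1-\lambda^2)E}\;g(w_\lambda)\,d\lambda,$$
evaluated at $\phi=0$ and $\phi=\pi$, respectively. By (A.9) and (A.11) we may differentiate in $s$. Since $\gamma'>\gamma$, for $y\ne0$ we obtain
$$|F'(y)|\le C|y|^{-1/2}\exp\big(-\delta\max\{|y|,|y|^{-1}\}^{\gamma'}\big)\le C|y|^{\gamma-1}e^{-|y|^\gamma}.$$

Thus $d\sigma=F'(y)\,dy$ has distribution function $F$, total mass zero, and $|\sigma|\le C_2\mu$ for some $C_2$. Lemma 2.1(2) gives $U_\sigma=V$, so $\sigma\ne0$ and $U_\sigma=0$ on $\Gamma_\mu$. The measure $\nu=\mu+\sigma/C_2$ is a law with $\nu\le2\mu$, so $\nu\in\mathcal W_\gamma$. It differs from $\mu$ and has the same path by (2.3). ∎

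### Proof of Theorem 2.2

Let $\mu$ be the law of $e=Y-Z^\top b$. If (b) holds, then $(q_\mu(c),b^\top)^\top$ solves (2.5) for every $c$, which gives (a).

Assume (a). The first component of (2.5) shows that the intercept is $q_\mu(c)$. The other components then give $U_{\sigma_j}(q_\mu(c),c)=0$, where
$$\sigma_j(B)=\mathbb E[(Z_j-\mathbb EZ_j)\,\mathbb I(e\in B)].$$
By analyticity, these identities hold for all $c>0$. Since $Z$ is bounded, $|\sigma_j|\le C\mu$. For the same reason, $\mu$ either lies in $\mathcal W_{\gamma^*}$, or lies in $\mathcal M$ and has support bounded below. Lemma 2.4 gives $\sigma_j=0$ for every $j$. In other words, $\mathbb E[Z\mid e]=\mathbb EZ$.

Let $e_u$ be a $u$-quantile of $\mu$. For all $a\in\mathbb R$ and $d\in\mathbb R^{p-1}$, Jensen's inequality conditional on $e$ gives
$$\mathbb E\rho_u(e-a-Z^\top d)\ge\mathbb E\rho_u(e-a-(\mathbb EZ)^\top d)\ge\mathbb E\rho_u(e-e_u).$$
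Thus the check risk of $e_u+Z^\top b$ is no larger than that of $X^\top\beta^*(u)$. By Assumption 2, the latter minimizes the conditional risk given $X$. So $e_u$ is almost surely a conditional $u$-quantile of $e$ given $Z$.

This holds simultaneously for all rational $u$, and quantiles at these levels determine a law. The conditional law of $e$ is therefore almost surely $\mu$, which is (b).

For the last assertions, let $Z$ be Bernoulli with parameter $1/2$. Give $Y$ two distinct conditional laws with the same path, taken from Lemma 2.5 or Lemma 2.6. Assumptions 1 and 2 hold, and the GMQ slope is zero for every $c$. However, $Y$ is not independent of $Z$. ∎

### Proof of Theorem 2.3

The function $B(h)=h\beta_{1/h}(\tau)$ is the unique solution of
$$\mathbb E[X\{G(X^\top B-hY)-\tau\}]=0.$$
By the implicit function theorem, it extends smoothly to $h=0$, with
$$B(0)=(\cot\theta,0,\dots,0)^\top,\qquad B'(0)=\mathbb E[XX^\top]^{-1}\mathbb E[XY]=b.$$
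So the path determines $b$. It also determines $T_h=X^\top(B(h)-hb)$, which tends uniformly to $\cot\theta$ as $h\to0$.

Suppose $(d,e)$ and $(\tilde d,\tilde e)$ give the same path. Then
$$\mathbb E\big[X\{G(T_h-h(X^\top d)e)-G(T_h-h(X^\top\tilde d)\tilde e)\}\big]=0.\tag{A.12}$$
Expand $G$ about $T_h$. The terms of orders zero and one vanish. Dividing by $h^2$, letting $h\to0$ and using $G''(\cot\theta)\ne0$ gives
$$\mathbb E[X\{(X^\top d)^2-(X^\top\tilde d)^2\}]=0.$$
Taking the inner product with $d-\tilde d$ yields
$$\mathbb E\big[\{X^\top(d-\tilde d)\}^2\,X^\top(d+\tilde d)\big]=0.$$
Since $X^\top(d+\tilde d)>0$ and $\mathbb E[XX^\top]$ is nonsingular, $d=\tilde d$.

Suppose now that $k$ is the least index with $\mathbb Ee^k\ne\mathbb E\tilde e^k$. Dividing the first component of (A.12) by $h^k$ and letting $h\to0$ gives
$$G^{(k)}(\cot\theta)\,\mathbb E[(X^\top d)^k]\,(\mathbb Ee^k-\mathbb E\tilde e^k)=0.$$
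All three factors are nonzero, which is a contradiction. Hence the moments of $e$ and $\tilde e$ agree. Laws in $\mathcal W_1$ are determined by their moments, so $e$ and $\tilde e$ have the same law. Finally, $\beta^*(u)=b+d\,Q_e(u)$, where $Q_e$ is the quantile function of $e$. ∎
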